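\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\fN}{\mathfrak{N}}

\begin{document}

\title{A Completeness Criterion for Multi-Party Primitives with Classical Inputs and Free Quantum Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When two corruptible coalitions together contain every party, general secure computation needs some primitive beyond noiseless communication. The primitives that suffice, called complete, are known for two classical parties. We characterize them for any number of parties and any adversary structure, in two settings. The main one has static active adversaries, statistical security with abort, and free private quantum channels. It covers all finite memoryless primitives with classical inputs and classical or quantum outputs. A set of such primitives is complete if and only if, for every two coalitions as above, one use of some member violates the weak monotonicity of entropy, whichever undetectable deviations the coalitions adopt. This condition involves auxiliary systems whose dimensions we do not bound. For primitives without inputs, it reduces to the non-commutativity of two explicit matrix algebras. In the second setting, which is classical and passive, the condition is that the common information of the two coalitions' views exceeds their mutual information.
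\end{abstract}

\section{Introduction}

We study secure computation among $n$ parties, with information-theoretic security against any coalition from a given family. If no two of these coalitions cover all the parties, private channels suffice~\cite{BGW,RB,HM}. Otherwise the parties need an additional {\em primitive}, such as a noisy multi-user channel or a correlated source. A set of primitives is {\em complete} if it lets them compute every function securely.

For two classical parties, completeness is well understood. The passive case was settled by Maji, Prabhakaran, and Rosulek~\cite{MPR}, building on Kilian~\cite{Kil00}, and the active case by Kraschewski et al.~\cite{KMPS}. Wang, Ishwar, and Rane~\cite{WIR} expressed the passive condition as an information inequality for a single use of the primitive. They also showed that incomplete primitives stay incomplete when combined. With quantum communication, bit commitment becomes complete~\cite{Unruh}, and deterministic classical two-party primitives were classified in~\cite{FKSZZ,DFLS}.

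For more parties, the known results concern special classes. These include Boolean functions with a common output~\cite{KKMO}, primitives that connect few parties~\cite{FGMO}, and networks of oblivious transfer (OT) channels~\cite{HIK,KRS}. We know of no published characterization for general multi-party primitives.

Active security raises a difficulty that is absent with two parties. There, an honest party can safely claim for itself any advantage that a cheater could gain undetectably, and this is how redundant inputs are removed in~\cite{KMPS}. With three parties, two coalitions can overlap. A party in the overlap may have an input that leaks information to whichever side it is helping. Honest parties cannot safely claim such a leak, since it may also help the opposite coalition. The primitive then behaves like the unfair channels of Damg{\aa}rd, Kilian, and Salvail~\cite{DKS}.

Our main contribution is a necessary and sufficient condition for completeness against active adversaries, when quantum communication is free and the primitives have classical inputs. As in~\cite{WIR}, the condition is an information inequality for a single use, and it shows that primitives which are useless against a pair of coalitions remain useless together. The inequality is weak monotonicity, a form of strong subadditivity~\cite{LR}. We make the condition explicit for all sources. We also extend the classical passive theorem of~\cite{WIR} to every adversary structure.

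Several ideas come from earlier work. The reduction to pairs of coalitions uses the player emulation of Hirt and Maurer~\cite{HM}. Undetectable deviations are close to the specious adversaries of~\cite{DNS}. The converse combines the attack of Mayers, Lo, and Chau~\cite{Mayers,LC,Lo} with the completely less noisy order~\cite{HRS}. The classical less noisy order plays a similar part for key agreement in~\cite{PGR}. Our commitment protocol follows the outline of~\cite{DFLS}, its hiding proof adapts the phase-error argument of~\cite{SP}, and its traps are inspired by trap-based authentication~\cite{BGS}.

\section{Problem Formulation}

\subsection{Secure Multi-Party Computation Protocols}

All alphabets and honest registers are finite. A {\em primitive} is a quantum channel with one input register and one output register for each party in $[n]=\{1,\dots,n\}$. Throughout, its inputs are {\em classical}, meaning that it begins by measuring them in the standard basis. It is a {\em classical primitive} if its outputs are also classical, and a {\em source} if it has no inputs. Different calls act independently.

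A protocol follows a fixed finite schedule of local operations, messages over private authenticated channels, and calls to primitives. A call produces outputs only after all parties have invoked it.

An {\em adversary structure} $\cZ$ is a family of proper subsets of $[n]$ that is closed under taking subsets. A computationally unbounded adversary corrupts one set in $\cZ$ before the protocol starts.

\subsection{Security Definitions}

In the {\em active setting}, the private channels are quantum. Corrupted parties behave arbitrarily, may speak last in each round, and may block the outputs of a call. A protocol is $\epsilon$-secure if, for each corrupted set, some simulator with access to the ideal function reproduces the execution up to distinguishing advantage $\epsilon$. The distinguisher chooses the honest inputs, sees the honest outputs, and plays the corrupted parties interactively. If anyone is corrupted, the simulator may make any honest parties abort. This is statistical universal composability~\cite{Unruh} without bounds on running time. Errors add under composition.

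In the {\em passive setting}, the parties, channels, and primitives are classical, and everyone follows the protocol. The corrupted parties' view must be simulatable from their inputs and outputs, jointly with all outputs, within variational distance $\epsilon$.

In either setting, a set of primitives is {\em complete} for $\cZ$ if every finite classical randomized function has an $\epsilon$-secure protocol for every $\epsilon>0$.

\subsection{Covering Pairs}

A {\em covering pair} consists of two maximal sets $S,T\in\cZ$ with $S\cup T=[n]$. Given such a pair, we group the registers of a primitive as follows.
\begin{center}
\begin{tabular}{c|ccc}
parties & $S\setminus T$ & $T\setminus S$ & $S\cap T$\\ \hline
input & $A$ & $B$ & $C$\\
output & $U$ & $V$ & $W$
\end{tabular}
\end{center}
If any $t\ge n/2$ parties may be corrupted, the first two columns range over all pairs of disjoint sets of size $n-t$.

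\section{Characterization Results}

\subsection{Preliminaries}

We write $H$ for von Neumann entropy, $I(\cdot\,;\cdot)$ for mutual information, and $\mathsf{C}(\cdot\,;\cdot)$ for Wyner common information. Subscripts on states denote marginals, and $\Phi$ is a maximally entangled state.

Fix a covering pair and a primitive. Let $N:ABC\to UVWE$ be a Stinespring isometry of the primitive. No party holds the environment $E$. For a value $c$ of the input $C$, define
\[
\ket{J}=N\,\ket{\Phi}_{\bar AA}\ket{\Phi}_{\bar BB}\ket{c}_C .
\]
This is a pure state on $DE$, where $D:=\bar A\bar BUVW$. If $S\cap T$ has no input, there is just one value $c$.

A {\em deviation} of $S$ applies a channel $A\to ACM$ before the call and a channel $MUW\to UW$ after it, where $M$ is private memory. On the same maximally entangled inputs, it produces a state $\tau$ on $DE$. It is {\em undetectable} if $\tau_D=J_D$. Let $\cD_S$ be the set of states produced by undetectable deviations of $S$. Define $\cD_T$ likewise, using channels $B\to BCM$ and $MVW\to VW$.

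Weak monotonicity says that $H(K|D_1E)+H(K|D_2E')\ge0$ for every state on $KD_1D_2EE'$. We ask whether it still holds when the two terms come from different executions. Call $c$ {\em trivial} if there are $\tau\in\cD_S$ and $\tau'\in\cD_T$ such that
\begin{equation}\label{eq:wm}
H(K|D_1E)_{\tau}+H(K|D_2E)_{\tau'}\ \ge\ 0
\end{equation}
whenever the same isometry $D\to KD_1D_2$, into any finite registers, is applied to both states. The primitive is {\em trivial for $(S,T)$} if every $c$ is trivial, and {\em non-trivial} otherwise.

\subsection{Main Results}

\begin{thm}\label{thm:main}
In the active setting, a set of primitives with classical inputs is complete for $\cZ$ if and only if, for every covering pair, it contains a primitive that is non-trivial for that pair.
\end{thm}

To interpret the condition, note that a simulator emulates the primitive and so may keep $E$. The simulators for $S$ and $T$ act in different executions, and each has its own $E$. A violation of~\eqref{eq:wm} lets one qubit appear maximally entangled with a different system in each execution. One simulator uses this to extract a committed bit, and the other uses it to change the bit.

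The classical passive counterpart is as follows. Let $\mathrm{view}_S$ denote the inputs and outputs of $S$ in one call with independent uniform inputs.

\begin{thm}\label{thm:passive}
In the passive setting, a set of classical primitives is complete for $\cZ$ if and only if, for every covering pair $(S,T)$, it contains a primitive with
\[
\mathsf{C}(\mathrm{view}_S;\mathrm{view}_T)>I(\mathrm{view}_S;\mathrm{view}_T).
\]
\end{thm}

For a source, choose $E$ so that $J_E$ has full rank. Let $\fN(V)$ be the $*$-algebra on $E$ generated by
\[
J_E^{-1/2+is}\,\tr_V[(O\otimes I)J_{VE}]\,J_E^{-1/2-is},
\]
for all real $s$ and all operators $O$ on $V$. Define $\fN(U)$ in the same way.

\begin{cor}\label{cor:source}
In the active setting, a source is complete for $\cZ$ if and only if, for every covering pair, $\fN(U)$ and $\fN(V)$ fail to commute. For a given pair, this condition is equivalent to
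\begin{enumerate}
\item $\mathsf{C}(UW;VW)>I(UW;VW)$, if the source is classical;
\item $I(U;V|W)>0$, if the source has full rank.
\end{enumerate}
\end{cor}

For example, a full-rank state is complete against $n-1$ active corruptions exactly when no two parties are conditionally independent given the others.

We do not bound the dimensions of $K,D_1,D_2$, so we do not claim that triviality is decidable for primitives with inputs. We also leave open the active case with only classical communication.

\section{Properties of Undetectable Deviations}

Fix a primitive and a value $c$, and let $E_0$ be the support of $J_E$. Statements about $S$ have symmetric versions for $T$.

\begin{lem}\label{lem:dev}
A state $\tau$ lies in $\cD_S$ if and only if $\tau_D=J_D$ and, for some state $\gamma$,
\begin{equation}\label{eq:causal}
\tau_{\bar A\bar BVE}=\tr_{UW}\big[N(\gamma_{\bar AAC}\otimes\Phi_{\bar BB})N^\dagger\big].
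\end{equation}
Hence $\cD_S$ is compact and convex. Each $\tau\in\cD_S$ arises from an isometric deviation that leaves an extra register $F$ with $S$. On every input, the deviated call equals the honest call with $C=c$ followed by a fixed isometry $\iota:E_0\to FE$.
\end{lem}

\begin{IEEEproof}
For necessity, let $\gamma$ be the state just before the call. Conversely, the two conditions force $\gamma_{\bar A}$ to be maximally mixed. So an isometry $A\to ACM$ turns $\Phi_{\bar AA}$ into a purification of $\gamma$. After the call, $MUW$ purifies $\tau_{\bar A\bar BVE}$, and an isometry $MUW\to UWF$ produces a purification of $\tau$. This vector also purifies $J_D$, so it equals $\iota\ket J$ for some $\iota$. Two isometries that agree on half of a maximally entangled state are equal.
\end{IEEEproof}

The next lemma says that, in the trivial case, $T$ can obtain something at least as informative as the environment that $S$ leaves behind.

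\begin{lem}\label{lem:noisy}
Suppose $\tau,\tau'$ satisfy~\eqref{eq:wm} for all isometries, and let $\iota,\iota'$ be their isometries from Lemma~\ref{lem:dev}. Put $\cT=\tr_F(\iota\cdot\iota^\dagger)$ and $\cT'=\tr_E(\iota'\cdot\iota'^\dagger)$. For every state $\sigma$ on $KRE_0$, with $K$ and $R$ arbitrary,
\[
I(K;RE)_{\cT(\sigma)}\le I(K;RF)_{\cT'(\sigma)}.
\]
\end{lem}

\begin{IEEEproof}
Choose $0<p<1$ with $p\sigma_{E_0}\le J_E$. Consider the state that is $\sigma$ with probability $p$, and is otherwise a fixed pure state on $KR$ tensored with $(J_E-p\sigma_{E_0})/(1-p)$. Add a flag recording the case, and let $D_1$ consist of $R$ and the flag. This state extends $J_E$, so it results from $\ket J$ by applying an isometry $D\to KD_1D_2$ and discarding $D_2$.

Since $\iota'\ket J$ is pure, $H(K|D_2E)_{\tau'}=-H(K|D_1F)$. Thus~\eqref{eq:wm} reads $p\,H(K|RE)_{\cT(\sigma)}\ge p\,H(K|RF)_{\cT'(\sigma)}$.
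\end{IEEEproof}

In the non-trivial case, one isometry defeats all deviations.

\begin{lem}\label{lem:witness}
If $c$ is not trivial, there are $\eta>0$ and an isometry $D\to KD_1D_2$ such that $H(K|D_1E)\le-2\eta$ on $\cD_S$ and $H(K|D_2E)\le-2\eta$ on $\cD_T$.
\end{lem}

\begin{IEEEproof}
By compactness, there are finitely many isometries $\Lambda_k$ such that every pair $(\tau,\tau')$ violates~\eqref{eq:wm} for one of them. The left side of~\eqref{eq:wm} is continuous and concave in the pair. By the minimax theorem, its average under some distribution $(p_k)$ is negative for all pairs.

Pad the registers to common dimensions and use $\sum_k\sqrt{p_k}\,\Lambda_k\otimes\ket k\ket k$, with one copy of $k$ in $D_1$ and one in $D_2$. This isometry realizes the average. Hence the maxima $h_1,h_2$ of the two entropies satisfy $h_1+h_2<0$.

Appending a pure state of entanglement entropy $x$ between $K$ and $D_1$ changes $(h_1,h_2)$ to $(h_1-x,h_2+x)$. Using $D_2$ gives the opposite shift. So we can make $h_1=h_2<0$.
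\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:main}}

\subsection{Converse Result}

Suppose that all available primitives are trivial for $(S,T)$. For each primitive and each $c$, fix a pair satisfying~\eqref{eq:wm}. Pick parties Alice in $S\setminus T$ and Bob in $T\setminus S$. Consider the following form of OT: Alice inputs a bit $b$, Bob receives uniform bits $z_0,z_1$, and Alice receives $z_b$. Assume that it has an $\epsilon$-secure protocol. Below, $o(1)$ denotes a bound that depends only on $\epsilon$ and vanishes with it.

Purify the programs of all parties, and let $R$ be the final registers of the parties outside $S$. In the {\em attack of $S$}, the coalition runs its purified programs, except at calls. At a call, it keeps the register $C$ that was meant for the primitive. Controlled on its value $c$, it performs the chosen isometric deviation. The attack of $T$ is defined in the same way.

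Let $\mathbf c$ be the sequence of these values, and let $\psi_{b,\mathbf c}$ be the corresponding unnormalized branch of the honest final vector. By Lemma~\ref{lem:dev}, the attack of $S$ ends in
\[
\sum_{\mathbf c}\ket{\mathbf c}\otimes\Big(\bigotimes_k\iota_k\Big)\psi_{b,\mathbf c},
\]
where $\iota_k$ acts on the environment of call $k$ and depends on $c_k$. The attack of $T$ ends in the same vector with $\iota'_k$ in place of $\iota_k$. Since the primitives measure $C$, the registers of the programs have their honest joint state in both attacks.

Take $b$ uniform, and write $\mathbf E,\mathbf F$ for the registers $E,F$ of all calls. In its attack, $T$ holds $R$, $\mathbf c$, and $\mathbf F$, while Alice is honest. By security and the continuity of conditional entropy~\cite{AF}, $I(b;R\,\mathbf c\,\mathbf F)=o(1)$. Condition on $\mathbf c$ and replace $\cT'$ by $\cT$ one call at a time, counting the other calls as part of $R$. Lemma~\ref{lem:noisy} then shows that $I(b;R\,\mathbf c\,\mathbf E)=o(1)$ in the attack of $S$, with $\mathbf c$ measured.

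By Pinsker's inequality, the states of $R\mathbf E$ for $b=0$ and $b=1$ are $o(1)$-close in that attack. The global state is pure, and $S$ holds everything outside $R\mathbf E$. By Uhlmann's theorem, $S$ can locally turn the final state for $b=0$ into one that is $o(1)$-close to the final state for $b=1$.

So $S$ can run with $b=0$ and, after Bob has finished, report whichever of $z_0,z_1$ the distinguisher asks for. Each request succeeds with probability $1-o(1)$. With the ideal function, the two success probabilities sum to at most $3/2$. This is a contradiction for small $\epsilon$.

\subsection{Reduction to Covering Pairs}

We turn to achievability. The first step uses standard tools.

\begin{lem}\label{lem:pairs}
In either setting, suppose that every covering pair $(S,T)$ has a party in $S\setminus T$ and a party in $T\setminus S$ who can perform OT, with arbitrarily small error, securely against all subsets of $S$ and all subsets of $T$. Then the primitives are complete for $\cZ$.
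\end{lem}

\begin{IEEEproof}
We treat the active setting. The classical protocols cited here remain secure against quantum adversaries by the lifting theorem of~\cite{Unruh}.

A {\em protected sharing} of a value is an additive sharing of its encoding under the polynomial manipulation detection code of~\cite{AMD}. An adversary who lacks one share learns nothing. If it changes the sum of the shares, it is detected except with arbitrarily small probability. A failed check causes an abort.

Suppose that some group of servers can compute any function securely, and that one of them is honest. Then so can the $n$ parties. Each party gives the servers a protected sharing of its input. The servers securely check the sharings, evaluate the function, and obtain protected sharings of the outputs, which they forward to the recipients.

We induct on the number of maximal sets. Suppose there are at most two. If they do not cover $[n]$, a party outside them is an honest server. If they do, the two parties in the hypothesis are the servers. At most one is corrupted, and OT lets them compute any function with abort~\cite{Kil88,IPS,WW}.

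Now let $Z_1,Z_2,Z_3$ be distinct maximal sets, and let $\cZ_k$ be generated by all maximal sets except $Z_k$. By induction, every function is securely computable against $\cZ_k$. Create three virtual servers. Their states, and the messages between them, are stored as protected sharings among all $n$ parties. A step of server $k$ is a function that checks the relevant sharings, receives any private messages from real parties, and outputs fresh sharings and any private replies. Evaluate it with a protocol secure against $\cZ_k$.

The corrupted set belongs to at least two of the $\cZ_k$, and for these we may replace the evaluations by ideal ones. Some real party is honest, so these servers behave as honest parties with secure channels, up to abort. Treat any remaining server as corrupted. Its evaluations involve only its own state and messages, so a simulator that controls it can run them in full. Three servers with one corruption can compute any function with abort~\cite{RB,GL}, which completes the induction.

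In the passive setting, omit the checks and use the passive protocols of~\cite{GV,BGW}.
\end{IEEEproof}

Bit commitment and a quantum channel give OT with arbitrarily small error~\cite{Unruh}. It therefore remains to prove the following.

\begin{lem}\label{lem:commit}
Suppose a primitive is non-trivial for $(S,T)$. Then any party Alice in $S\setminus T$ can commit a bit to any party Bob in $T\setminus S$, securely against all subsets of $S$ and of $T$. The error is exponentially small in the number of calls.
\end{lem}

Fix a non-trivial $c$. In every call, Alice operates $A,U$ and Bob operates $B,V$, with the other parties on their sides relaying registers. The parties in $S\cap T$ input $c$ and forward $W$ to Alice.

\subsection{From Non-Triviality to a Qubit}

A {\em sampling protocol} has no inputs, and its honest operations are isometries. It ends in a pure state $\omega$ on $XYE$. Here Alice holds $X$, Bob holds $Y$, and $E$ collects the environments of the calls.

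Let $\cP_S$ be the set of states of $YE$ that a corrupted $S$ can bring about without aborting. Let $\cP_T$ be the corresponding set of states of $XE$. These sets are compact and convex, because they are linear images of sets of quantum strategies~\cite{GW}. Define
\begin{align*}
\cU_S&=\{\tau:\ \tau_{XY}=\omega_{XY},\ \tau_{YE}\in\cP_S\},\\
\cU_T&=\{\tau:\ \tau_{XY}=\omega_{XY},\ \tau_{XE}\in\cP_T\}.
\end{align*}
By Uhlmann's theorem, these are the states that a coalition can produce if it must finally output its own register, with the honest marginal on $XY$.

We first want to deliver $D$ to Alice while confining both coalitions to $\cD_S$ and $\cD_T$. To {\em trap} a register, a party applies $\sum_g\sqrt{p_g}\,g\otimes\ket g$ and keeps the new register. Here $g$ ranges over the generalized Pauli operators. Under $(p_g)$ it is the identity with probability $1-\lambda$, and uniform otherwise. For $0<\lambda<1$, protocol $\pi_\lambda$ is as follows.
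\begin{enumerate}
\item Alice prepares $\Phi_{\bar AA}$, traps $\bar A$, and sends $\bar A$ to Bob. Bob prepares $\Phi_{\bar BB}$, traps $\bar B$, and sends $\bar B$ to Alice.
\item They call the primitive.
\item Bob traps $\bar AV$ and sends it to Alice.
\end{enumerate}
Alice ends with $D$ and her trap register, and Bob with his two trap registers. As $\lambda\to0$, we have $\omega_{DE}\to J$.

\begin{lem}\label{lem:trap}
For $\pi_\lambda$, the distance from $\tau_{DE}$ to $\cD_S$ tends to zero as $\lambda\to0$, uniformly over $\tau\in\cU_S$. The same holds for $T$.
\end{lem}

\begin{IEEEproof}
Let $\tau\in\cU_S$, and purify a strategy that produces it, with leftover register $F$. The final vector purifies $\omega_{XY}$, so it equals $\iota\ket\omega$ for an isometry $\iota:E_0\to FE$.

Bob's trap registers are untouched after their creation, and every $p_g$ is positive. Compare components in their standard bases. For each fixed choice of Pauli operators in Bob's two traps, we find that the attacked execution equals $\iota$ applied to the honest execution. The Pauli operators span all operators. By linearity, the same identity holds when Bob replaces each trap by any operator on the transmitted register and a side register of his own.

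In particular, it holds if Bob keeps $\bar B$ and $\bar AV$, and sends registers in state $\ket0$ instead. In this modified attack, $S$ receives nothing correlated with $\bar BB$ before the call. So the state of the retained $\bar A\bar BV$ together with $E$ has the form~\eqref{eq:causal}. In the modified honest execution, their state is $J_{\bar A\bar BVE}$, altered only by Alice's trap on $\bar A$.

Put $\cT=\tr_F(\iota\cdot\iota^\dagger)$. It follows that $\cT(J)$ satisfies~\eqref{eq:causal} up to trace distance $\lambda$. Its marginal on $D$ is exactly $J_D$. Also, $\tau_{DE}=\cT(\omega_{DE})$ is uniformly close to $\cT(J)$. By compactness and Lemma~\ref{lem:dev}, every limit point as $\lambda\to0$ lies in $\cD_S$.

For $T$, let Alice keep $\bar A$ and send $\ket0$ in step~1. The same argument applies to the marginal on $\bar A\bar BUE$, which step~3 does not affect.
\end{IEEEproof}

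From now on $\delta=1/200$, and $\sigma_x,\sigma_z$ are the qubit Pauli operators.

\begin{lem}\label{lem:qubit}
There is a sampling protocol with $X=QX_1X_2$, where $Q$ is a qubit, and there are $\pm1$-valued observables $O_1$ on $X_1E$ and $O_2$ on $X_2E$, such that the projectors
\[
\Pi_S=\tfrac12(I-\sigma_z^Q\otimes O_1),\qquad \Pi_T=\tfrac12(I-\sigma_x^Q\otimes O_2)
\]
satisfy $\tr\Pi_S\tau<\delta$ on $\cU_S$ and $\tr\Pi_T\tau<\delta$ on $\cU_T$.
\end{lem}

\begin{IEEEproof}
Let $\pi$ be $\pi_\lambda$ followed by Alice applying the isometry of Lemma~\ref{lem:witness}. By Lemma~\ref{lem:trap}, for small $\lambda$ we have $H(K|D_1E)\le-\eta$ on $\cU_S(\pi)$ and $H(K|D_2E)\le-\eta$ on $\cU_T(\pi)$.

We use universal one-way entanglement distillation~\cite{BBJ,BJ}. It applies to any set of states on $KR$ with $\sup H(K|R)<0$. For large $m$, it gives one instrument on $K^m$, and decoders on $R^m$ indexed by the instrument's outcome. These turn $m$ copies of any state in the set into an EPR pair, up to trace distance $\delta/4$. Apply it to the union of the two families of marginals above, padding $D_1$ and $D_2$ to equal dimension.

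The new protocol runs $\pi$ sequentially $m'$ times. Alice then selects $m$ distinct runs in random order and applies the instrument to their registers $K$, obtaining $Q$. She does all this isometrically. The register $X_1$ contains every $D_1$, together with a copy of the selection and of the outcome. The register $X_2$ contains a second copy and everything else except $Q$.

A state in the new $\cU_S$ is supported on the range of Alice's last isometry. Undoing the isometry gives a state $\tau^{(m')}$ of the $m'$ runs. Its honest marginal is $\omega_{XY}^{\otimes m'}$, and its marginal on $(YE)^{m'}$ is achievable by $S$. We claim that, as $m'\to\infty$, the state of the selected runs uniformly approaches the set of mixtures of states $\tau^{\otimes m}$ with $\tau\in\cU_S(\pi)$.

Take any sequence of such states with $m'\to\infty$, and symmetrize them over the runs. Pass to a subsequence along which all fixed-size marginals converge. By the quantum de Finetti theorem~\cite{CFS}, the limits are $\int\tau^{\otimes k}d\mu(\tau)$ for one measure $\mu$. If an observable $O$ is measured in every run, the empirical mean converges in moments, and hence in law, to $\tr O\tau$ with $\tau\sim\mu$.

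For $O$ on $XY$, the mean concentrates at $\tr O\omega$. So $\tau_{XY}=\omega_{XY}$ almost surely. An observable $O$ on $YE$ may be measured at the end of each run. Given the earlier outcomes, the state being measured lies in $\cP_S(\pi)$. By Azuma's inequality, $\tr O\tau\le\max_{\sigma\in\cP_S(\pi)}\tr O\sigma$ almost surely. Countably many such inequalities define $\cP_S(\pi)$. Hence $\mu$ is supported on $\cU_S(\pi)$, which proves the claim. The argument for $T$ is identical.

For large $m'$, decoding from $X_1E$ and measuring $\sigma_z$ thus predicts $\sigma_z^Q$ with error below $\delta/2$ on $\cU_S$. This measurement is described by a Hermitian contraction, and we let $O_1$ be its sign, with $\operatorname{sgn}0=1$. The error at most doubles, because $1-z\operatorname{sgn}o\le2(1-zo)$ for $z=\pm1$ and $|o|\le1$. Define $O_2$ in the same way from $X_2E$ and $\sigma_x$.
\end{IEEEproof}

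\subsection{Tests Against Arbitrary Deviations}

Fix the sampling protocol of Lemma~\ref{lem:qubit}. The next lemma extends its guarantee to all strategies, at the price of a testable penalty.

\begin{lem}\label{lem:test}
There are Hermitian $G_S$ on $XY$ and $Z_S$ on $YE$ such that $\tr G_S\omega=0$, $\tr Z_S\sigma\le0$ for all $\sigma\in\cP_S$, and
\[
\Pi_S\le\delta I+G_S+Z_S .
\]
The same holds for $T$, with $Z_T$ acting on $XE$.
\end{lem}

\begin{IEEEproof}
Let $\tau$ range over all states and $\sigma$ over $\cP_S$. The triples $(\tau_{XY}-\omega_{XY},\ \tau_{YE}-\sigma,\ \tr\Pi_S\tau-\delta)$ form a compact convex set. By Lemma~\ref{lem:qubit}, it misses $\{0\}\times\{0\}\times[0,\infty)$. Strict separation gives $G_S,Z_S$ and $a\ge0$ with
\[
a(\tr\Pi_S\tau-\delta)<\tr G_S(\tau-\omega)+\tr Z_S(\tau_{YE}-\sigma).
\]
Taking $\tau=\omega$ and $\sigma=\omega_{YE}$ shows that $a>0$, so we may assume $a=1$. Shift $G_S$ and $Z_S$ by constants so that $\tr G_S\omega=0$ and $\max_\sigma\tr Z_S\sigma=0$. Then take the maximizing $\sigma$.
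\end{IEEEproof}

These three operators need not commute, so we need a tail bound that allows for this. Consider at most $\ell$ runs, and let $\hat G,\hat Z,\hat\Pi$ be the sums of $G_S,Z_S,\Pi_S$ over them. Let $P_{\rm acc}$ and $P_{\rm far}$ be the spectral projectors for $\hat G\le\delta\ell$ and $\hat\Pi>6\delta\ell$. Put
\[
\Xi=\varphi\big((2\delta\ell-\hat Z)/\sqrt\ell\big),
\]
where $\varphi$ is the standard normal distribution function.

\begin{lem}\label{lem:norm}
$\|P_{\rm acc}\,\Xi\,P_{\rm far}\|\le e^{-\Omega(\ell)}$.
\end{lem}

\beg{IEEEproof}
For $\theta>0$ and $w=\theta+it$, Laplace inversion gives
\[
\Xi=\frac1{2\pi}\int_{\mathbb R}e^{w(2\delta\ell-\hat Z)+\ell w^2/2}\,\frac{dt}{w}.
\]
Let $G_t=e^{itZ_S}G_Se^{-itZ_S}$, so $\|G_t-G_S\|\le2|t|\,\|G_S\|\|Z_S\|$. Uniformly in $t$,
\begin{multline*}
e^{itZ_S}e^{-\theta G_S}e^{-wZ_S}e^{\theta\Pi_S}
=e^{-\theta G_t}e^{-\theta Z_S}e^{\theta\Pi_S}\\
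=I+\theta(\Pi_S-G_t-Z_S)+O(\theta^2).
\end{multline*}
For small $\theta$, the first two terms form a positive operator. By Lemma~\ref{lem:test}, the norm is at most $\exp(\theta\delta+\kappa\theta|t|+\kappa\theta^2)$ for a constant $\kappa$.

Take the tensor product over the runs, and use $\|P_{\rm acc}e^{\theta\hat G}\|\le e^{\theta\delta\ell}$ and $\|e^{-\theta\hat\Pi}P_{\rm far}\|\le e^{-6\theta\delta\ell}$. Between the two projectors, the integrand has norm at most
\[
\theta^{-1}\exp\Big(\ell\big[-2\theta\delta+(\kappa+\tfrac12)\theta^2+\kappa\theta|t|-\tfrac12t^2\big]\Big).
\]
Since $\kappa\theta|t|\le\kappa^2\theta^2+t^2/4$, a sufficiently small fixed $\theta$ makes the integral $e^{-\Omega(\ell)}$.
\end{IEEEproof}

\subsection{The Commitment Protocol}

We now prove Lemma~\ref{lem:commit}. For large $\ell$, fix a binary matrix $L$ with $\lfloor\ell/2\rfloor$ rows and a vector $r\in\{0,1\}^\ell$ such that
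\begin{itemize}
\item[(a)] every nonzero $e$ with $Le=0$ has weight above $\ell/10$;
\item[(b)] $r$ is at distance above $\ell/10$ from the row space of $L$.
\end{itemize}
A random choice works, since a Hamming ball of radius $\ell/10$ has at most $2^{0.47\ell}$ points. Let $q=\delta/(1+4\|Z_S\|)$.

\emph{Committing to $b$.} Alice picks a uniform $x\in\{0,1\}^\ell$. For $k=1,\dots,\ell$, the parties run the sampling protocol, and Alice then declares the run {\em checked} with probability $q$.
\begin{itemize}
\item In a checked run, Bob sends $Y$, and Alice measures $G_T$.
\item In an unchecked run, Alice applies $\sigma_x^{x_k}$ to $Q$ and sends $QX_1$.
\end{itemize}
After the last run, Bob aborts if more than $2q\ell$ runs were checked. Alice aborts if her outcomes sum to more than $q\delta\ell$. Otherwise she sends $Lx$ and $u=b\oplus r\cdot x$.

\emph{Opening.} Alice sends $x$ and the registers $X_2$ of the unchecked runs. Bob verifies $Lx$, undoes the bit flips, and measures $G_S$ in each unchecked run. If the outcomes sum to at most $\delta\ell$, he outputs $u\oplus r\cdot x$. Otherwise he aborts.

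When everyone is honest, all outcomes are bounded and have mean zero. By Hoeffding's inequality, the abort probability is $e^{-\Omega(\ell)}$.

Suppose Alice and Bob are honest but other parties are corrupted. Those parties see only the sampling runs, which do not involve $b$. Aborts do not depend on $b$, and an accepted opening yields $b$. So running the protocol with $b=0$ is a perfect simulation.

In the remaining cases we may treat all of $T$, or all of $S$, as corrupted. Each simulator below runs the honest side exactly during the $\ell$ runs and keeps the environments. Early aborts are therefore simulated perfectly. For the tail bounds, we may assume that an aborting adversary continues with default messages instead.

\emph{Corrupted $T$.} The simulator holds $x$ in uniform superposition, in qubits $P_1,\dots,P_\ell$, and performs the flips as controlled operations. Measuring $Lx$, then $r\cdot x$, and finally $x$ reproduces the real protocol.

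Define commuting bit-valued observables $e_k$ by
\[
(-1)^{e_k}=
\begin{cases}
\sigma_x^{P_k}\otimes O_2 & \text{if run $k$ is unchecked,}\\
\sigma_x^{P_k} & \text{if run $k$ is checked.}
\end{cases}
\]
They act only on the simulator's registers. In a checked run, $e_k=0$. In an unchecked run, the controlled flip copies the value of $\sigma_x^Q$ to $\sigma_x^{P_k}$, so $e_k$ is the outcome of $\Pi_T$.

To bound the distribution of $e$, imagine measuring $e_k$ at the end of run $k$. Let $\xi_k=(e_k-\delta)/(1-q)$ in an unchecked run. Let $\xi_k=-g_k/q$ in a checked run with outcome $g_k$. Given the past, let $\tau$ be the state of $XYE$ after Bob's reply to a check. Its marginal on $XE$ lies in $\cP_T$ and does not depend on Alice's decision. Hence
\[
\mathbb E[\xi_k\mid\text{past}]=\tr(\Pi_T-\delta I-G_T)\tau\le\tr Z_T\tau\le0 .
\]
By Azuma's inequality, $\sum_k\xi_k\le\delta\ell$ except with probability $e^{-\Omega(\ell)}$. If Alice's test also passes, then $e$ has weight at most $3\delta\ell<\ell/20$.

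Let $\Gamma$ project onto those $e$ within distance $\ell/20$ of the row space of $L$. Let $\psi$ be the unnormalized global vector in which Alice's test passes. We have shown that $\|(I-\Gamma)\psi\|\le e^{-\Omega(\ell)}$.

The operator $\sigma_z^v=\bigotimes_k(\sigma_z^{P_k})^{v_k}$ shifts $e$ by $v$. So $\Gamma$ commutes with the measurement of $Lx$, and (b) gives $\Gamma\sigma_z^r\Gamma=0$. The projector onto $r\cdot x=a$ is $\Lambda_a=(I+(-1)^a\sigma_z^r)/2$, and thus $\Gamma\Lambda_a\Gamma=\Gamma/2$. Consequently there is a unitary $\Theta_a$ on the simulator's registers with
\[
\Theta_a\Gamma=\sqrt2\,\Lambda_a\Gamma .
\]

The simulator measures and sends $Lx$, and sends a uniform bit $u$. On learning $b$ at the opening, it applies $\Theta_{u\oplus b}$, measures $x$, and opens as Alice would. The branch with message $u$ has operator $2^{-1/2}\Theta_{u\oplus b}$ in the simulation and $\Lambda_{u\oplus b}$ in the real protocol. Both commute with the adversary's actions, and they agree on the range of $\Gamma$. The simulation error is therefore $e^{-\Omega(\ell)}$.

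\emph{Corrupted $S$.} Define $\hat Z$, $\Xi$, $P_{\rm acc}$, and $P_{\rm far}$ over the unchecked runs. Alice may choose these runs adaptively, so we first bound $\hat Z$.

Imagine measuring $Z_S$ whenever a run is declared unchecked. Let $\zeta_k$ be the outcome, and put $\zeta_k=-\|Z_S\|$ in a checked run. Given the past, the state of $YE$ before Alice's declaration lies in $\cP_S$. Replacing the outcome by $-\|Z_S\|$ on some branches can only lower its mean. Thus $\mathbb E[\zeta_k\mid\text{past}]\le0$, and $\sum_k\zeta_k\le\delta\ell/2$ except with probability $e^{-\Omega(\ell)}$. If Bob does not abort, this gives
\[
\hat Z\le\delta\ell/2+2q\ell\|Z_S\|\le\delta\ell .
\]
For the unnormalized vector $\psi$ in which the commit phase succeeds, it follows that
\begin{equation}\label{eq:filter}
\|(I-\Xi)\psi\|\le e^{-\Omega(\ell)}.
\end{equation}

Let $(-1)^{y_k}$ be the observable $\sigma_z^Q\otimes O_1$ on the registers of run $k$ as received. Put $y_k=0$ in checked runs. Let $x^*(y)$ be a string nearest to $y$ among those with the announced value of $Lx$. (If there are none, no opening will be accepted.) At the end of the commit phase, the simulator measures only the bit $u\oplus r\cdot x^*(y)$ and gives it to the ideal commitment. Denote the projectors of this measurement by $\Delta_0,\Delta_1$.

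Suppose Alice opens with a string $x$ having the announced $Lx$, and put $b=u\oplus r\cdot x$. The simulator aborts unless it extracted $b$. Otherwise it undoes the flips and performs the test whose accepting operator is the contraction $P_{\rm acc}\Xi$.

Express all operators with the flips undone. Then $\hat\Pi$ counts the unchecked positions where $y_k\ne x_k$. If $\hat\Pi\le6\delta\ell$, then $y$ is within distance $8\delta\ell<\ell/20$ of $x$, so $x^*(y)=x$ by (a). Hence $I-\Delta_b\le P_{\rm far}$.

Let $\psi_x$ be the real branch in which Alice announces $x$. The extraction commutes with her actions. So the accepting vector is $P_{\rm acc}\psi_x$ in the real protocol and $P_{\rm acc}\Xi\Delta_b\psi_x$ in the simulation. Their difference has norm at most
\[
\|(I-\Xi)\psi_x\|+\|P_{\rm acc}\Xi P_{\rm far}\|\,\|\psi_x\| .
\]
The operator $\Xi$ acts only on the registers $YE$, so it commutes with the flips and with Alice's actions. By~\eqref{eq:filter} and Lemma~\ref{lem:norm}, the squared differences sum over $x$ to $e^{-\Omega(\ell)}$.

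The distinguisher's accepting branches are therefore exponentially close. Its state summed over acceptance and rejection is the same in both executions, so its rejecting branches are close as well. This proves Lemma~\ref{lem:commit}, and with it Theorem~\ref{thm:main}.

\section{Proofs of the Explicit Conditions}

\subsection{Proof of Theorem~\ref{thm:passive}}

We use Theorem~1 of~\cite{WIR}. It states that a two-party classical primitive is passively complete if $\mathsf C>I$ for its views under uniform inputs. It also states that a set of primitives with $\mathsf C=I$ can securely sample only distributions with $\mathsf C=I$. Privacy is measured there by conditional mutual information. For a fixed finite function, this vanishes exactly when the simulation error does.

Recall also that $\mathsf C=I$ holds exactly when the joint probability matrix has rank one on each connected component of its support graph~\cite[Lemma~1]{WIR}.

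Suppose every primitive has $\mathsf C=I$ for $(S,T)$. Convert any protocol into a two-party protocol as follows. Alice runs $S\setminus T$, Bob runs $T\setminus S$, and both run $S\cap T$ using public coins and public messages. Their views are exactly those of $S$ and $T$. A call becomes a two-party primitive, indexed by the public value $c$, with inputs $A,B$ and outputs $UW,VW$.

The support graph of $(\mathrm{view}_S,\mathrm{view}_T)$ splits according to $c$, so each of these primitives has $\mathsf C=I$. The OT correlation has $\mathsf C>I$. Hence it cannot be securely sampled between $S\setminus T$ and $T\setminus S$.

Conversely, suppose some primitive has $\mathsf C>I$. Pick Alice in $S\setminus T$ and Bob in $T\setminus S$. Call the primitive repeatedly with uniform inputs. The members of $S$ send their views to Alice, and those of $T$ send theirs to Bob. Alice and Bob now share a complete source, and they use it to perform OT over their private channel.

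A subset of $S$ sees no more than Alice, and a subset of $T$ sees no more than Bob. A subset containing neither of them sees nothing that depends on the OT inputs. Lemma~\ref{lem:pairs} now applies.

\subsection{Proof of Corollary~\ref{cor:source}}

By Lemma~\ref{lem:dev}, $\cD_S$ consists of the states $\cT(J)$, where $\cT$ is a channel on $E$ that fixes $J_{VE}$. We use two standard facts about a full-rank state $\rho$.
\begin{itemize}
\item If a channel fixes $\rho$, the fixed points of its adjoint form a $*$-algebra $\mathfrak F$. This algebra commutes with the Kraus operators and is invariant under conjugation by $\rho^{is}$. The channel's own fixed points are $\rho^{1/2}\mathfrak F\rho^{1/2}$~\cite[Ch.~6]{Wolf}.
\item Every unital $*$-algebra invariant under these conjugations admits a conditional expectation that preserves $\rho$~\cite{Takesaki}.
\end{itemize}
With $\rho=J_E$, the first fact shows that the Kraus operators for $\cD_S$ commute with $\fN(V)$. Those for $\cD_T$ commute with $\fN(U)$.

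Suppose the two algebras do not commute. Choose a Hermitian $O\in\fN(V)$, a unitary $\Theta\in\fN(U)$, and a state $\sigma$ with $\tr O\sigma\ne\tr O\Theta\sigma\Theta^\dagger$. Take any pair of undetectable deviations, and define $\cT,\cT'$ as in Lemma~\ref{lem:noisy}. Then $\cT$ distinguishes $\sigma$ from $\Theta\sigma\Theta^\dagger$, since $\cT^\dagger(O)=O$. But $\cT'$ does not, since its matrix entries are $\tr(t_a\,\cdot\,t_b^\dagger)$ for Kraus operators $t_a$ that commute with $\Theta$. By Lemma~\ref{lem:noisy}, the source is non-trivial.

Suppose the algebras commute, and let $\mathcal E_V,\mathcal E_U$ be their conditional expectations. The map $f\otimes g\mapsto\mathcal E_V(f)\mathcal E_U(g)$ is unital and completely positive. Its adjoint turns $J$ into a state on $DEE'$. By the first fact, the two marginals of this state lie in $\cD_S$ and $\cD_T$. Weak monotonicity gives~\eqref{eq:wm}. Together with Theorem~\ref{thm:main}, this proves the first claim.

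For a classical source $P$, the space $E$ has a basis indexed by the support of $P$. The algebra $\fN(V)$ is generated by the operators
\[
\sum_{u,w}\Big(\frac{P(u,v,w)}{P(u,v',w)}\Big)^{is}\,|u,v,w\rangle\langle u,v',w| ,
\]
where the sum is over terms with both probabilities positive. The generators of $\fN(U)$ are analogous. Multiplying two generators in both orders shows when all of them commute: for each $w$, every $2\times2$ submatrix of $P(\cdot,\cdot,w)$ with three positive entries must be singular. This is the rank-one condition for $\mathsf C(UW;VW)=I(UW;VW)$.

For a full-rank source $\rho$, use the canonical purification. Up to transposition, $\fN(V)$ is then generated by $\rho^{is}O_V\rho^{-is}$, and $\fN(U)$ by $\rho^{is}O_U\rho^{-is}$. If $I(U;V|W)=0$, then $\rho=\bigoplus_kp_k\,\rho_{UW_k'}\otimes\rho_{W_k''V}$ by~\cite{HJPW}, and these generators commute.

Conversely, if they commute, then $\fN(V)$ acts only on $VW$ and contains all operators on $V$. Its conditional expectation is a bimodule map over those operators, so it acts as the identity on $V$. Its adjoint is therefore a channel $W\to UW$ that recovers $\rho$ from $\rho_{VW}$. Hence $I(U;V|W)=0$.

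\end{document}
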